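# The Robustness Margin of Estimator-Based Output Feedback under Structured Point-wise IQCs Cannot Be Approximated

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a discrete-time linear plant with a structured uncertainty and a predetermined linear state feedback. We ask whether some deterministic state estimator, of moving horizon type or not, makes the closed loop input-to-state stable, and show that no algorithm can answer this even approximately. The result covers four classes satisfying point-wise integral quadratic constraints: independent time-varying gains, one repeated time-varying parameter, possibly discontinuous sector-bounded nonlinearities, and one repeated slope-restricted nonlinearity. For each class we construct a family of plants of fixed, large dimension in which stability under state feedback and detectability have quadratic certificates at every uncertainty level. For each plant, either one periodic linear estimator works at all levels, or all estimators fail at level one. Which alternative holds is undecidable. Hence every terminating sufficient test is infinitely conservative on some plants. We also give an exact finite-horizon condition for plants with such certificates. It is decidable for each horizon, but the required horizon has no computable bound.

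## I. Introduction

Moving horizon estimation (MHE) is robustly stable for a known system that is exponentially detectable in the sense of incremental input/output-to-state stability (i-IOSS) [2]. With a non-parametric uncertainty, estimation and control interact. Guo and Streif [1] start from a robustly stabilizing state feedback and seek an MHE that keeps the loop input-to-state stable (ISS). They describe the uncertainty by a point-wise version of integral quadratic constraints (IQCs) [3], and propose a robust detectability condition that can be checked by linear matrix inequalities (LMIs). They note that the check may be conservative and enlarge the multiplier class to improve it. This raises the question of how close any verifiable condition can come to the exact limit of estimator design.

Exact conditions for robust output feedback can be expressed by dynamic programming over information states [4], and robust controllers can be computed under suitable solvability assumptions [5]. These results do not give a terminating test of solvability. More is known for particular uncertainties. Under structured constraints that are integrated over time, linear controllers suffice in the setting of [6]. Every compact family of stabilizable time-invariant linear systems admits a common nonlinear dynamic state feedback [7]. For fully actuated systems with an unknown Lipschitz map and measured state, the critical Lipschitz constant is known in dimension one [8] and is characterized by a game in higher dimensions [9].

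Known negative results concern other problems. Static output feedback stabilization is NP-hard [10], [11], but decidable. Boundedness of matrix products is undecidable [12], but their worst-case growth rate can be approximated to any accuracy [13]. Undecidability also arises when the known dynamics are nonlinear [14], [15], or when the controller chooses among modes, affine subspaces or finitely many actions [16]–[19]. In our setting the known dynamics are linear, the input is additive and unconstrained, and the estimator is arbitrary. We show that missing information alone forces discrete choices on the estimator.

*Contributions and outline:* Section II defines the problem and four uncertainty classes. Section III gives a necessary and sufficient finite-horizon condition for plants with quadratic stability and detectability certificates. Section IV constructs a linear plant that can be stabilized only by carrying a prescribed computation to its end. Section V contains the main result: for each of the four classes, it is undecidable whether the achievable robustness margin is infinite or at most one, even when these certificates are given. Section VI illustrates the mechanism with eight states, and Section VII concludes.

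*Notation:* The integers in $[a,b]$ are denoted by $\mathbb I_{[a,b]}$. We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_P^2=x^\top Px$, and $|\cdot|$ for the maximum norm and its induced matrix norm. The symbol $\operatorname{col}$ stacks vectors, $\mathbf 1$ is a vector of ones, and $F^\dagger$ is the pseudoinverse of $F$. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning.

## II. Problem Setup

Consider the system

$$
\begin{aligned}
x_{k+1}&=Ax_k+B_dd_k+B_uu_k+w^x_k,\\
y_k&=Cx_k+D_dd_k+w^y_k,\\
v_k&=C_vx_k,\qquad d_k=\Delta_k(v_k),
\end{aligned}\tag{1}
$$

with disturbance $w_k=\operatorname{col}(w^x_k,w^y_k)$ and unmeasured signals $v_k,d_k\in\mathbb R^p$. For a level $\gamma\ge0$, the uncertainty belongs to one of the following classes.

- $\mathcal D_1(\gamma)$: $d_{i,k}=\delta_{i,k}v_{i,k}$ with $|\delta_{i,k}|\le\gamma$.
- $\mathcal D_2(\gamma)$: $d_k=\delta_kv_k$ with a scalar $|\delta_k|\le\gamma$.
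- $\mathcal D_3(\gamma)$: $d_{i,k}=\varphi_i(v_{i,k})$ with arbitrary functions satisfying $|\varphi_i(s)|\le\gamma|s|$.
- $\mathcal D_4(\gamma)$: $d_{i,k}=\varphi(v_{i,k})$ with one $\gamma$-Lipschitz function $\varphi:\mathbb R\to\mathbb R$, $\varphi(0)=0$.

All four satisfy the point-wise IQCs $\gamma^2v_{i,k}^2-d_{i,k}^2\ge0$. We write $\mathcal D_\diamond$ for any one of them.

The input is generated by a predetermined gain $F$ of full row rank and an estimator:

$$
u_k=F\hat x_k,\qquad \hat x_k=E_k(y_0,\dots,y_{k-1}).\tag{2}
$$

The maps $E_k$ are arbitrary. In particular, they need not be continuous or computable. Since past inputs are functions of past outputs, (2) includes every MHE with the timing of [1], for any fixed initial guess. Conversely, any *law* $u_k=\pi_k(y_0,\dots,y_{k-1})$ is realized by the estimator $\hat x_k=F^\dagger u_k$.

An estimator is *stabilizing* for $\mathcal D_\diamond(\gamma)$ if there exist $\beta\in\mathcal{KL}$ and $\alpha\in\mathcal K$ such that

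$$
\|x_k\|\le\beta(\|x_0\|,k)+\alpha\Big(\max_{i<k}\|w_i\|\Big)\tag{3}
$$

for all $k$, $x_0$, $w$ and $\Delta\in\mathcal D_\diamond(\gamma)$. It is *exponentially stabilizing* if one can take $\alpha(r)=Lr$ and $\beta(r,k)=L\varrho^kr$ with $\varrho\in(0,1)$. The *margin* $\gamma^\star_\diamond$ is the supremum of the levels at which a stabilizing estimator exists.

## III. Robust Detectability and an Exact Condition

We first formalize the assumption that state feedback and detectability pose no difficulty when considered separately.

**Definition III.1 (Separate certificate).** A separate certificate for (1), $F$ and $\mathcal D_\diamond(\gamma)$ consists of $P_0,P\succ0$, $\rho\in(0,1)$ and $\sigma>0$ with the following properties. Every trajectory with $u_k=Fx_k$ satisfies

$$
\|x_{k+1}\|_{P_0}^2\le\rho^2\|x_k\|_{P_0}^2+\sigma^2\|w_k\|^2.\tag{4}
$$

Any two trajectories with the same $\Delta$ satisfy

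$$
\begin{aligned}
\|x_{k+1}-\tilde x_{k+1}\|_P^2\le{}&\rho^2\|x_k-\tilde x_k\|_P^2\\
&+\sigma^2\big(\|w_k-\tilde w_k\|^2+\|y_k-\tilde y_k\|^2+\|u_k-\tilde u_k\|^2\big).
\end{aligned}\tag{5}
$$

For $\mathcal D_3$, which has no incremental bound, (5) is required only when the second trajectory is zero.

Inequality (5) is a quadratic i-IOSS estimate common to the whole class, as in the robust i-IOSS notion of [1]. We will obtain certificates from the standard cascade argument.

**Lemma III.2.** Let $\chi=\operatorname{col}(\chi^1,\dots,\chi^J)$ satisfy $\chi^i_{k+1}=A_i\chi^i_k+f^i_k$, where each $A_i$ is Schur stable and

$$
\|f_k^i\|\le L_0\Big(\sum_{j<i}\|\chi_k^j\|+\|\varpi_k\|\Big).
$$

Then $\|\chi_{k+1}\|_P^2\le\rho^2\|\chi_k\|_P^2+\sigma^2\|\varpi_k\|^2$ for rational $P\succ0$, $\rho\in(0,1)$ and $\sigma$ that depend only on the $A_i$ and $L_0$.

*Proof.* Choose rational $P_i\succ0$ with $A_i^\top P_iA_i\prec P_i$. Young's inequality gives $\rho_0<1$ and $L_1$ such that

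$$
\|\chi^i_{k+1}\|_{P_i}^2\le\rho_0^2\|\chi^i_k\|_{P_i}^2+L_1\Big(\sum_{j<i}\|\chi^j_k\|_{P_j}^2+\|\varpi_k\|^2\Big).
$$

Sum with weights $\vartheta^i$, where $\vartheta\in(0,1)$ is rational and $\rho_0^2+L_1\vartheta/(1-\vartheta)<1$. ∎

Given a certificate, we use a norm estimator in the sense of [20]:

$$
s_{k+1}=\rho s_k+\sigma(\|y_k\|+\|u_k\|).\tag{6}
$$

**Definition III.3 ($N$-step condition).** The $N$-step condition holds if there is a law $\pi_0,\dots,\pi_{N-1}$, with values of norm at most $N$, such that $s_N\le1/2$ whenever $s_0=1$, $\|x_0\|_P\le2$, $\|w_k\|\le1/N$ for all $k$, and $\Delta\in\mathcal D_\diamond(\gamma)$.

**Proposition III.4.** Given a separate certificate, the following are equivalent.

1. A stabilizing estimator exists.
2. The $N$-step condition holds for some $N$.
3. For some $N$, there is an exponentially stabilizing $N$-periodic estimator that stores one scalar and at most $N$ measurements.

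For rational data and fixed $N$, the $N$-step condition is decidable.

*Proof.* Statement 3 clearly implies statement 1.

Assume statement 1. Projecting $u_k$ orthogonally onto $(\ker B_u)^\perp$ changes neither $x$ nor $y$. After this projection, (1) bounds $\|u_k\|+\|y_k\|$ linearly by $\|x_k\|+\|x_{k+1}\|+\|w_k\|$. On the trajectories in Definition III.3, (3) therefore gives

$$
\|u_k\|+\|y_k\|\le L_1\big(\beta(L_2,k)+\alpha(1/N)+1/N\big),
$$

with constants independent of $N$. For large $N$ this bound is at most $N$, and inserting it in (6) gives $s_N\le1/2$. Set the law to zero wherever its norm exceeds $N$. This does not affect these trajectories and proves statement 2.

Assume statement 2, and run (6) from $s_0=0$. At each time $t\in N\mathbb N_0$, store $R=s_t$ and apply

$$
u_{t+k}=R\,\pi_k(y_t/R,\dots,y_{t+k-1}/R),\qquad k\in\mathbb I_{[0,N-1]},
$$

or zero if $R=0$. Comparing with the zero trajectory in (5) yields

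$$
\|x_k\|_P\le s_k+\zeta_k,\qquad \zeta_k:=\rho^k\|x_0\|_P+\sigma\sum_{i<k}\rho^{k-1-i}\|w_i\|.
$$

Let $W_t=\max_{t\le k<t+N}\|w_k\|$. The inputs in this window are bounded by $NR$. Hence $s_k$ and $\|x_k\|$ are at most $L_3(R+\zeta_t+W_t)$ for $k\in\mathbb I_{[t,t+N]}$.

Each class is invariant under time shifts and under $\Delta\mapsto\Delta(R\,\cdot)/R$. Thus, if $R>\zeta_t+NW_t$, the $N$-step condition applies to the rescaled window and gives $s_{t+N}\le R/2$. Otherwise the preceding bound applies with $R\le\zeta_t+NW_t$. In both cases,

$$
s_{t+N}\le s_t/2+L_4(\zeta_t+W_t).
$$

Iterating this inequality proves statement 3.

Finally, the admissible finite sequences $(v,d)$ form a semialgebraic set. This is immediate for $\mathcal D_1$ and $\mathcal D_2$. For $\mathcal D_3$, add to the sector bounds that $v_{i,k}=v_{i,l}$ implies $d_{i,k}=d_{i,l}$. For $\mathcal D_4$, add $|d_{i,k}-d_{j,l}|\le\gamma|v_{i,k}-v_{j,l}|$, which suffices by linear interpolation. The $N$-step condition is thus a first-order sentence over the reals with prefix

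$$
\exists u_0\,\forall y_0\cdots\exists u_{N-1}\,\forall y_{N-1}\,\forall(x,w,d).
$$

Such sentences are decidable by Tarski's theorem [21]. ∎

## IV. Encoding a Computation in the Estimation Problem

A two-counter machine has finitely many locations and counters $c_1,c_2\in\mathbb N_0$. Apart from a halting location, each location $\ell$ carries one of two instructions:

- increment $c_i$ and go to $\ell'$;
- go to $\ell'$ if $c_i=0$, and otherwise decrement $c_i$ and go to $\ell''$.

By Minsky's theorem [22, Ch. 14], there is such a machine for which

$$
\mathbb H:=\{\nu\in\mathbb N_0:\text{ the machine halts when started with }(c_1,c_2)=(\nu,0)\}
$$

is complete among recursively enumerable sets, and hence undecidable. We fix this machine and put $\theta=2^{-\nu}$.

### A. Guarded Linear Maps

We use the familiar encoding of a counter $c$ by $2^{-c}$; see, e.g., [23]. We additionally need every legal step to expand the encoded vector and every illegal step to produce a large residual.

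**Lemma IV.1.** There are integers $n,m$ with the following property. For every rational $\lambda\ge1$, there are matrices $M_a,G_a\in\mathbb R^{n\times n}$, $a\in\mathbb I_{[1,m]}$, and a vector $\iota$, all affine in $\theta$ with rational coefficients, such that for $\theta=2^{-\nu}$,

$$
|\iota|=1,\qquad M_1=\lambda\iota\mathbf 1^\top,\qquad G_1=0,\qquad |M_a|,|G_a|\le\mu:=n\lambda .
$$

Moreover:

(a) If $\nu\in\mathbb H$, there are indices $\bar a_1,\dots,\bar a_T$ such that $\bar g_0=\iota$ and $\bar g_t=M_{\bar a_t}\bar g_{t-1}$ satisfy $G_{\bar a_t}\bar g_{t-1}=0$ for all $t$, and $\bar g_T=0$.

(b) If $\nu\notin\mathbb H$, there is a set $\mathbb V\ni\iota$, closed under multiplication by nonnegative scalars, such that for every $g\in\mathbb V$ and every $a$,

$$
\big(M_ag\in\mathbb V\ \text{ and }\ |M_ag|\ge\lambda|g|\big)\qquad\text{or}\qquad|G_ag|\ge|g|.\tag{7}
$$

*Proof.* Add a counter $c_3$, initially zero, and allow all counters to be negative. An increment instruction becomes an edge $\ell\to\ell'$ that increments $c_i$. A branching instruction becomes four edges involving a new location $\hat\ell$:

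- $\ell\to\ell'$, enabled only if $c_i=0$;
- $\ell\to\hat\ell$, with $(c_i,c_3)\leftarrow(c_i-1,c_i-1)$;
- $\hat\ell\to\hat\ell$, with $c_3\leftarrow c_3-1$;
- $\hat\ell\to\ell''$, enabled only if $c_3=0$.

The location $\hat\ell$ can be left only if $c_i$ was positive before the decrement, and in that case $c_i-1$ loops allow the exit. Consequently, the reachable configurations at original locations are exactly those of the machine's run, with $c_3=0$. At new locations, reachable configurations have $c_1,c_2\ge-1$.

Give $\mathbb R^n$ one block of four coordinates per location, so that $n\ge8$. Encode a configuration by placing $(1,2^{-c_1},2^{-c_2},2^{-c_3})$ in the block of its location and zero elsewhere. Let $\iota$ encode the initial configuration. Its nonzero block is $(1,\theta,1,1)$.

Number the edges by $a=2,\dots,m-1$. Each edge acts on encodings by a linear map from its source block to its target block. This map has one nonzero entry per row of that block, taken from $\{1/2,1,2\}$. Let $M_a$ be $\lambda$ times this map.

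Let $G_a$ set the source block to zero and retain the other blocks. If the edge tests $c_i=0$, let $G_a$ also write $4(\xi_i-\xi_0)$ into the first coordinate of the source block, where $(\xi_0,\dots,\xi_3)$ is the source block of its argument. Finally, let $M_m=0$, and let $G_m$ set only the halting block to zero. The norm bounds follow. Statement (a) follows by taking the edges of the halting run and then the index $m$.

For (b), let $\mathbb V$ consist of the nonnegative multiples of encodings of reachable configurations. It suffices to check (7) for an encoding $g$.

- If $a=1$, the first alternative holds because $\mathbf 1^\top g\ge|g|$.
- If $a=m$, or the edge starts at another location, then $G_ag=g$.
- If the edge is enabled, it does not decrease the norm of the encoding. Indeed, all encodings have norm at least one, those at original locations have norm one, and edges from new locations decrease no entry. The first alternative holds.
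- If a test fails, then $s=2^{-c_i}\ne1$ and $|g|\le\max(2,s)$. Hence $|G_ag|=4|s-1|\ge2\max(1,s)\ge|g|$. ∎

### B. The Uncertain Plant

Define $\Sigma_1(\theta)$ with state $x=\operatorname{col}(\xi,r,e,b)$ and input $u=\operatorname{col}(u^\xi,u^e)$. Here $\xi,u^\xi\in\mathbb R^n$, $r=\operatorname{col}(r^1,\dots,r^m)$ with $r^a\in\mathbb R^{2n}$, and $e,b,u^e\in\mathbb R$. Omitting the additive disturbances, its equations are

$$
\begin{aligned}
\xi_{k+1}&=u^\xi_k+Kd^0_k, & v^0_k&=b_k\mathbf 1,\\
r^a_{k+1}&=\operatorname{col}(u^\xi_k-M_a\xi_k,\ G_a\xi_k),\qquad & v^a_k&=r^a_k,\\
e_{k+1}&=\mathbf 1^\top d^1_k, & y^0_k&=d^0_k,\\
b_{k+1}&=e_k-u^e_k, & y^a_k&=\mathbf 1^\top d^1_k-\mathbf 1^\top d^a_k,
\end{aligned}\tag{8}
$$

for $a\in\mathbb I_{[1,m]}$, with $K=9\mu^4$. There are $p=n+2nm$ uncertainty channels. The state feedback is $Fx=\operatorname{col}(\xi/2,e)$.

The outputs reveal only differences between the sums $\mathbf 1^\top d^a$. The estimator can therefore recover $e$ if one residual $r^a$ vanishes, that is, if it has made a legal step. Otherwise an estimation error can reach $b$. This opens the channel $d^0$, through which the uncertainty can undo the illegal step or restart the computation at a larger amplitude.

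**Lemma IV.2.** If $\nu\in\mathbb H$, one periodic linear estimator is exponentially stabilizing for $\Sigma_1(\theta)$ and $\mathcal D_1(\gamma)$, for every $\gamma$. The input obeys a bound of the same form.

*Proof.* Let $(a_k)_{k\in\mathbb Z}$ repeat the word $(1,1,1,1,1,\bar a_1,\dots,\bar a_T)$, of length $T'=T+5$, with a period starting at $k=0$. With $u_{-1}=0$ and $y_{-1}=0$, set

$$
u^\xi_k=M_{a_k}(u^\xi_{k-1}+Ky^0_{k-1}),\qquad u^e_k=y_{k-1}^{a_{k-2}},\qquad\hat x_k=F^\dagger u_k.\tag{9}
$$

For each gain sequence, the closed loop is a linear time-varying system with state $\chi_k=\operatorname{col}(x_k,u_{k-1},y_{k-1})$. Its matrices are bounded uniformly over $\mathcal D_1(\gamma)$.

Let $w=0$ and let $\chi_0$ be arbitrary. For $k\ge1$ we have $u_k^\xi=M_{a_k}\xi_k$, and hence

$$
\begin{aligned}
G_{a_k}\xi_k=0&\ \Rightarrow\ r^{a_k}_{k+1}=0\ \Rightarrow\ u^e_{k+2}=e_{k+2}\\
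&\ \Rightarrow\ b_{k+3}=0\ \Rightarrow\ \xi_{k+4}=M_{a_{k+3}}\xi_{k+3}.
\end{aligned}\tag{10}
$$

The premise holds for $k=1,\dots,4$ because $G_1=0$. Thus $\xi_5=M_1\xi_4=s\iota$ for some $s\in\mathbb R$. Induction with Lemma IV.1(a) shows that the premise holds for all $k\ge1$, that $\xi_{5+t}=s\bar g_t$ for $t\le T$, and that $\xi_k=0$ for $k\ge T'$. Equations (8) and (9) then give $\chi_{T'+3}=0$.

The same argument applies from the start of every period. Thus the transition matrix over any $3T'$ consecutive steps is zero. Variation of constants gives the required bound for $\chi_k$. ∎

**Lemma IV.3.** If $\nu\notin\mathbb H$, every law admits a closed-loop trajectory of (8) with $w=0$, $x_0=\operatorname{col}(\iota,0,0,0)$ and $|d_{i,k}|\le|v_{i,k}|$, such that for all $k\ge0$,

$$
|x_{k+5}|\ge\frac{\lambda}{20n^4}|x_k|,\tag{11}
$$

$$
|e_k|\le|r_{k-1}|,\qquad |u^e_{k-1}|\le|b_k|\le|r_{k-2}|+|u^e_{k-1}|.\tag{12}
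$$

Here and in the proof, quantities with negative time index are zero.

*Proof.* We first construct the measured signals, then the unmeasured ones, and finally estimate the growth.

*Step 1: Measured signals.* Put $g_0=\xi_0=\iota$. Suppose that $y_0,\dots,y_{k-1}$, $\xi_k$ and $g_k$ have been defined. The law determines $u_k$, and (8) determines $r_{k+1}$. Choose $a_k$ minimizing $|r^a_{k+1}|$, and put

$$
\varepsilon_k=|r^{a_k}_{k+1}|,\quad \bar M_k=M_{a_k},\quad \eta_k=u^\xi_k-\bar M_k\xi_k,\quad h_k=\varepsilon_{k-3}+|u^e_{k-1}|.
$$

Note that $|\eta_k|\le\varepsilon_k$ and $|G_{a_k}\xi_k|\le\varepsilon_k$. Define

$$
g_{k+1}=\begin{cases}4\mu^4h_k\,\iota&\text{if }4\mu^4h_k\ge|\bar M_kg_k|\quad\text{(a restart)},\\ \bar M_kg_k&\text{otherwise},\end{cases}\tag{13}
$$

$$
Kd^0_k=g_{k+1}-\bar M_kg_k-\bar M_k\bar M_{k-1}\bar M_{k-2}\eta_{k-3}.\tag{14}
$$

Set $y_k^0=d_k^0$, set $y_k^a=0$ for $a\ge1$, and define $\xi_{k+1}$ by (8). This completes the recursion. We have $K|d^0_k|\le(8\mu^4+\mu^3)h_k$, so $|d_k^0|\le h_k$. Induction using (14) gives

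$$
\xi_k=g_k+\eta_{k-1}+\bar M_{k-1}\eta_{k-2}+\bar M_{k-1}\bar M_{k-2}\eta_{k-3}.\tag{15}
$$

*Step 2: Unmeasured signals.* The whole input sequence is now fixed. For each $a\ge1$, put $d^a_0=0$. Let $d^a_{k+1}$ be zero except at one entry where $r^a_{k+1}$ has maximal modulus. Give that entry the value $-\varepsilon_k\operatorname{sgn}(u^e_{k+2})$, with $\operatorname{sgn}0:=1$.

This respects the sector bounds, since $\varepsilon_k\le|r^a_{k+1}|$. All sums $\mathbf 1^\top d^a_{k+1}$ agree, so $y^a=0$ as prescribed. Moreover, (8) gives

$$
|e_k|=\varepsilon_{k-2},\qquad|b_k|=h_k.\tag{16}
$$

Hence $d^0$ also respects the sector bounds, and (12) holds.

*Step 3: Growth.* Define

$$
\Omega_k=4\mu\max(\varepsilon_{k-1},\,\mu\varepsilon_{k-2},\,\mu^2h_k),\qquad\Phi_k=\max(|g_k|,\Omega_k).
$$

From (13), (15) and $h_{k+1}\ge\varepsilon_{k-2}$ we obtain

$$
|\xi_k-g_k|\le\frac{3\Omega_k}{4\mu},\qquad\mu\Omega_k\le\max(\Omega_{k+1},4\mu^4h_k)\le\Phi_{k+1}.\tag{17}
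$$

We prove by induction that

$$
g_k\in\mathbb V\quad\text{or}\quad|g_k|\le\Omega_k,\tag{18}
$$

and that $\Phi_{k+1}\ge\lambda\Phi_k$. Property (18) holds at $k=0$ and after every restart. Without a restart, $4\mu^4h_k<|g_{k+1}|\le\mu|g_k|$. Assuming (18) at time $k$, there are three cases.

- Suppose $|g_k|\le\Omega_k$. Then (17) gives $\Phi_{k+1}\ge\mu\Phi_k$. Without a restart, $4\mu^4h_k<|g_{k+1}|\le\mu\Omega_k$, so (17) also gives $|g_{k+1}|\le\Omega_{k+1}$.
- Suppose $|g_k|>\Omega_k$, so that $g_k\in\mathbb V$, and the first alternative of (7) holds for $a_k$. Then $g_{k+1}\in\mathbb V$ and $|g_{k+1}|\ge|\bar M_kg_k|\ge\lambda\Phi_k$.
- Suppose $|g_k|>\Omega_k$ and $|G_{a_k}g_k|\ge|g_k|$. Then (17) gives $\varepsilon_k\ge|g_k|-3\Omega_k/4\ge|g_k|/4$. Thus $\Omega_{k+1}\ge\mu|g_k|=\mu\Phi_k$, which implies both assertions.

It remains to compare $\Phi_k$ with $|x_k|$. By (16) and $\varepsilon_{k-1}\le|r_k|$, we have $\Omega_k\le4\mu^3|x_k|$. Then (17) gives $|g_k|\le(1+3\mu^2)|x_k|$. Conversely, $|\xi_k|\le2\Phi_k$, $|e_k|,|b_k|\le\Phi_k$, and

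$$
|r_k|\le\varepsilon_{k-1}+2\mu|\xi_{k-1}|\le5\mu\Phi_k.
$$

Therefore $\Phi_k/(4\mu^3)\le|x_k|\le5\mu\Phi_k$. It follows that $|x_{k+5}|\ge\lambda^5|x_k|/(20\mu^4)$, which is (11). ∎

## V. Limits of Verification

A static Lipschitz function is harder to use against an estimator than a time-varying gain, because its values can be learned. The next lemma, proved in the Appendix, shows that one function suffices along a rapidly growing trajectory.

Given positive integers $p,q$, put $J=8pq$ and partition $\mathbb I_{[1,J]}$ into sets $\mathbb J_1,\dots,\mathbb J_p$ of size $8q$. For $z\in\mathbb R^q$, define

$$
f_j(z)=\sum_{l=1}^q8^{jl}z_l,\qquad\Lambda=q8^{qJ}+4.\tag{19}
$$

**Lemma V.1.** Let $z_k\in\mathbb R^q\setminus\{0\}$ and $v_k,d_k\in\mathbb R^p$ satisfy $|z_{k+1}|\ge\Lambda|z_k|$, $|v_k|\le2|z_k|$ and $|d_{i,k}|\le|v_{i,k}|$ for all $k\ge0$. Then there is a $1$-Lipschitz function $\varphi$ with $\varphi(0)=0$ such that, for all $i$ and $k$,

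$$
d_{i,k}=\sum_{j\in\mathbb J_i}\Big(\varphi\big(f_j(z_k)+v_{i,k}\big)-\varphi\big(f_j(z_k)\big)\Big).\tag{20}
$$

We can now state the main result.

**Theorem V.2.** For each $\diamond\in\mathbb I_{[1,4]}$, there are a rational gain $F$ of full row rank and a family $\Sigma_\diamond(\theta)$ of systems (1), with fixed dimensions and with matrices affine in $\theta$ with rational coefficients, such that the following holds for $\theta=2^{-\nu}$, $\nu\in\mathbb N_0$.

(a) The matrix $A$ is nilpotent. For every $\gamma$, there is a rational separate certificate for $\mathcal D_\diamond(\gamma)$ that is independent of $\nu$.

(b) If $\nu\in\mathbb H$, one periodic linear estimator is exponentially stabilizing for $\mathcal D_\diamond(\gamma)$ for every $\gamma$. Thus $\gamma^\star_\diamond=\infty$.

(c) If $\nu\notin\mathbb H$, then for every estimator (2) there are $\Delta\in\mathcal D_\diamond(1)$, an initial state and a disturbance with $\|w_k\|\le1$ for which the state is unbounded. Thus $\gamma^\star_\diamond\le1$. For $\diamond\ne3$, one can take $w=0$.

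*Proof.* The integers $n,m$ do not depend on $\lambda$. We may therefore put $p=n+2nm$ and $q=5(p+1)$, define $\Lambda$ by (19), and then choose $\lambda=40n^4\Lambda^5$. Inequality (11) becomes

$$
|x_{k+5}|\ge2\Lambda^5|x_k|.\tag{21}
$$

*Independent gains.* Take $\Sigma_1$ from (8). Its matrix $A$ only maps $\xi$ to $r$ and $e$ to $b$, so it is nilpotent.

Under $u=Fx$ and up to disturbances, $b_{k+1}=0$ and $\xi_{k+1}=\xi_k/2+Kd^0_k$ with $|d_k^0|\le\gamma|b_k|$. The system is a cascade in the order $b,\xi,r,e$, and Lemma III.2 gives (4).

For (5), note that $d^0$ is measured up to noise. The difference of two trajectories is therefore a cascade in the order $\xi,r,e,b$, driven by the differences of $u,y,w$. All bounds are uniform in $\nu$, which proves (a). Statements (b) and (c) are Lemmas IV.2 and IV.3.

*Sector-bounded nonlinearities.* Take $\Sigma_3=\Sigma_1$. Every trajectory for $\mathcal D_3(\gamma)$ is one for $\mathcal D_1(\gamma)$, so (a) and (b) follow.

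For (c), take the trajectory of Lemma IV.3. Successively for $k\ge1$, move each entry of $r_k$ and $b_k$ slightly away from zero, so that it differs from all its earlier values. Keep $\xi,e,u,y,d$ unchanged. Since $r$ and $b$ enter (8) only through $v$, this is a trajectory with an arbitrarily small process disturbance, and the sector bounds still hold. Define $\varphi_i(v_{i,k})=d_{i,k}$, and $\varphi_i=0$ elsewhere.

*One time-varying parameter.* We let the channels use the parameter at different times. Let $A,B_d,B_u,C_v,D_d$ be the matrices of (8), and put $\tau=2p+3$. The system $\Sigma_2$ has states $x$ and $\bar x^j,\bar v^j$ for $j\in\mathbb I_{[1,\tau-1]}$. With the abbreviations $\bar x^0_k=Ax_k+B_uu_k$ and $\bar v_k^0=C_vx_k$, its equations are

$$
\bar x^{j+1}_{k+1}=\bar x^j_k,\qquad
\bar v^{j+1}_{i,k+1}=\begin{cases}\delta_k\bar v^j_{i,k}&\text{if }j\in\{0,1,2i+1\},\\ \bar v^j_{i,k}&\text{otherwise},\end{cases}
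$$

for $j\in\mathbb I_{[0,\tau-2]}$, together with

$$
x_{k+1}=\bar x_k^{\tau-1}+B_d\bar v_k^{\tau-1},\qquad y_k=D_d\bar v_k^{\tau-1}.
$$

This has the form (1), and its state matrix for $\delta=0$ is nilpotent. The gain $F$ acts on $x$ as before.

Both cascade structures persist when the delay registers are inserted along their signal paths. The only cycle is that of $\xi$ and its registers under state feedback. It is a time-invariant block with spectral radius $2^{-1/\tau}$. Lemma III.2 proves (a).

For $w=0$, we have

$$
\begin{gathered}
x_{k+\tau}=Ax_k+B_d\bar d_k+B_uu_k,\qquad y_{k+\tau-1}=D_d\bar d_k,\\
\bar d_{i,k}=\delta_k\delta_{k+1}\delta_{k+2i+1}(C_vx_k)_i.
\end{gathered}
$$

Thus each residue class of time modulo $\tau$ carries a copy of $\Sigma_1$ with gains bounded by $\gamma^3$. Disturbances enter these copies with uniformly bounded coefficients. The registers are bounded linearly by their initial values and the last $\tau$ values of $x,u,w$. Running (9) on each copy proves (b).

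For (c), start with zero registers and consider the sequences

$$
\delta_{t\tau}=\delta_{t\tau+1}=1,\qquad\delta_{t\tau+2i+1}=\delta_{i,t},\qquad\delta_k=0\ \text{ otherwise}.
$$

Here $\delta_k\delta_{k+1}=0$ unless $\tau$ divides $k$. Hence all copies except the one starting at time zero have zero output, whatever their inputs are. The remaining copy has the freely chosen gains $\delta_{i,t}$. An estimator for $\Sigma_2$ therefore induces a law for this copy, and Lemma IV.3 applies.

*One slope-restricted nonlinearity.* Put $o_k=\operatorname{col}(\xi_k,r_k,u^e_{k-1})$. Add shift registers to (8) that store $u^e_{k-1}$ and $o_{k-1},\dots,o_{k-4}$. Then

$$
z_k=\operatorname{col}(o_k,\Lambda o_{k-1},\dots,\Lambda^4o_{k-4})\in\mathbb R^q
$$

is a linear function of the enlarged state. Obtain $\Sigma_4$ by substituting the right side of (20) for $d_{i,k}$ throughout (8). This is a system (1) with nilpotent state matrix and $2J$ channels, all using the same $\varphi$. The gain $F$ ignores the registers.

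For a $\gamma$-Lipschitz function, (20) gives $|d_{i,k}|\le8q\gamma|v_{i,k}|$, regardless of $z_k$. Hence Lemma IV.2 proves (b), and (4) follows from the cascade order $b,\xi,r,e$, registers. For (5), use the order $\xi,r$, registers, $e,b$. This is valid because $d^0$ is still measured and $d^1$ is a Lipschitz function of $(z,r)$, which contains neither $e$ nor $b$.

For (c), take the trajectory $x$ of Lemma IV.3 with zero initial registers. By (12),

$$
|o_k|\le|x_k|\le2\max(|o_k|,|o_{k-1}|,|o_{k-2}|)\le2|z_k|.
$$

Thus $z_0\ne0$ and $|v_k|\le2|z_k|$. The first four blocks of $\Lambda z_k$ are blocks of $z_{k+1}$. Its last block is zero for $k<4$, while for $k\ge4$ inequality (21) gives

$$
\Lambda^5|o_{k-4}|\le\Lambda^5|x_{k-4}|\le|x_{k+1}|/2\le|z_{k+1}|.
$$

Hence $|z_{k+1}|\ge\Lambda|z_k|$. With the function supplied by Lemma V.1, the closed loop of $\Sigma_4$ reproduces this unbounded trajectory. ∎

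**Corollary V.3.** Fix one of the four classes. Consider rational instances $(\Sigma,F,\gamma)$ supplied with a rational separate certificate.

1. No algorithm distinguishes $\gamma^\star_\diamond=\infty$ from $\gamma^\star_\diamond\le1$.
2. Suppose a test always terminates and accepts only instances with a stabilizing estimator. Then, at level $\gamma=1$, it rejects infinitely many plants with $\gamma^\star_\diamond=\infty$.
3. Existence of a stabilizing estimator is complete among recursively enumerable problems.
4. For $\Sigma_\diamond(2^{-\nu})$ with $\nu\in\mathbb H$ and $\gamma=1$, the least $N$ satisfying the $N$-step condition is not bounded by any computable function of $\nu$.

*Proof.* An algorithm as in statement 1 would decide $\mathbb H$. A test violating statement 2 would decide $\mathbb H$ up to finitely many exceptions, which is also impossible. For statement 3, check the $N$-step conditions successively using Proposition III.4; hardness follows from Theorem V.2. A computable bound in statement 4 would turn this search into a decision procedure for $\mathbb H$. ∎

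**Remark V.4.** Statement 2 applies to every sufficient condition for robust MHE design that is checked by finitely many polynomial matrix inequalities computed from the data. This includes searches over dynamic multipliers up to any computable order. Multiplying $C_v$ by $1/\epsilon$ replaces the bound $\gamma_\diamond^\star\le1$ by $\gamma_\diamond^\star\le\epsilon$, for any rational $\epsilon>0$.

**Remark V.5.** For $\mathcal D_2$, the plants have the form $x_{k+1}=(A+\delta_kA')x_k+B_uu_k$, $y_k=Cx_k$, up to disturbances. One unmeasured time-varying scalar is therefore enough. All four constructions, however, use many channels and very large coefficients. The theorem makes no claim about a single channel or full block, independent slope-restricted functions, constant parameters, or constraints that hold only after summation over time.

## VI. Example

The mechanism can be seen without a counter machine. In (8), take $n=m=2$, delete the rows containing $G_a$, and put

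$$
M_1=8\begin{pmatrix}1&-1\\ \theta&-\theta\end{pmatrix},\qquad M_2=8\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad \mu=16,\qquad K=\mu^3,
$$

where $\theta\in(0,1]$. The plant has eight states and six uncertainty channels. It has a separate certificate for every $\mathcal D_1(\gamma)$ by the same cascade argument. The range of $M_1$ is spanned by $\iota=\operatorname{col}(1,\theta)$, and

$$
M_1M_2^t\iota=8^{t+1}(1-2^t\theta)\iota.
$$

If $\theta=2^{-\nu}$, then $M_1M_2^\nu M_1=0$. Repeat this word in (9). The implications in (10) hold without a guard, so $\gamma_1^\star=\infty$.

If $\theta=3\cdot2^{-\nu}$ with $\nu\ge2$, then $|1-2^t\theta|\ge1/4$ for all $t$. Every product of $k$ matrices consequently maps $\iota$ to a vector of norm at least $2^k$. Apply Steps 1 and 2 of Lemma IV.3 without restarts, for which $K=\mu^3$ suffices. Equation (15) gives

$$
2^k\le|g_k|\le(1+3\mu^2)|x_k|,
$$

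so $\gamma_1^\star\le1$.

Along $\theta=1,\frac34,\frac12,\frac38,\frac14,\dots$, the margin is therefore alternately infinite and at most one. A semialgebraic subset of $\mathbb R$ is a finite union of intervals. Hence no fixed finite system of matrix inequalities, polynomial in $\theta$ and the decision variables, characterizes solvability at level one even for this family.

## VII. Conclusion

For four structured classes satisfying point-wise IQCs, a robust state feedback and a quadratic detectability certificate do not allow the achievable output feedback margin to be approximated by any algorithm. The exact condition is a sequence of decidable finite-horizon tests without a computable stopping rule. Verifiable conditions with a guaranteed bound on their conservatism must therefore use additional structure of the plant or the uncertainty. The single-channel case and the case of independent slope-restricted nonlinearities are left open here.

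## Appendix

*Proof of Lemma V.1.* We construct $\varphi$ as a sum of scaled tent functions with disjoint supports. Fix $k$, omit the time index, and put $R=|z|$ and $t_j=f_j(z)$.

*Separated evaluation points.* For $j\in\mathbb I_{[0,J+1]}$, let $\omega_j=\max_l8^{jl}|z_l|$, and let $l(j)$ be the largest maximizing index. Then $\omega_0=R$, $\omega_{j+1}\ge8\omega_j$, and $l(j)$ is nondecreasing. Call $j\in\mathbb I_{[1,J]}$ *regular* if $l(j-1)=l(j+1)$. Since $l(j)$ changes at most $q-1$ times, fewer than $2q$ indices are irregular.

For regular $j$, maximality at $j-1$ and $j+1$ gives

$$
8^{jl}|z_l|\le8^{-|l-l(j)|}\omega_j\qquad\text{for all }l.
$$

Summing the geometric tails yields $\frac57\omega_j\le|t_j|\le\frac97\omega_j$. Thus $|t_j|>5R$, and regular indices $j<j'$ satisfy

$$
|t_{j'}|-|t_j|\ge\tfrac{31}{7}\omega_j>32R.
$$

Call a regular index $j$ *isolated* if $|t_j-t_{j'}|>8R$ for every $j'\ne j$ in $\mathbb I_{[1,J]}$. Each irregular index prevents at most one regular index from being isolated. Every $\mathbb J_i$ therefore contains at least $4q$ isolated indices.

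*Tent functions.* For an isolated $j\in\mathbb J_i$, define

$$
\psi_j(t)=\max\big(0,\ |v_i|-|t-t_j-v_i|\big).
$$

This function is $1$-Lipschitz, vanishes at $t_j$, and equals $|v_i|$ at $t_j+v_i$. Its support lies within $4R$ of $t_j$. The two evaluation points of any index $j'$ in (20) lie within $2R$ of $t_{j'}$. Hence the supports are disjoint and contain no evaluation point of another index.

By (19), all supports and evaluation points at time $k$ lie in $\{|t|\le\Lambda R\}$. The supports, and the evaluation points of regular indices, also lie in $\{|t|>R\}$.

*Induction over time.* Suppose the tents chosen before time $k$ sum to a $1$-Lipschitz function. Their sum is zero if $k=0$. Otherwise its support lies in $\{|t|\le\Lambda|z_{k-1}|\}\subseteq\{|t|\le R\}$. It therefore contributes to (20) at time $k$ only through irregular indices, and by at most $2q|v_i|$ in modulus.

The correction needed to obtain $d_i$ has modulus at most $(2q+1)|v_i|\le4q|v_i|$. It is achieved by adding the tents of the isolated indices in $\mathbb J_i$, multiplied by a common coefficient in $[-1,1]$. If $v_i=0$, no correction is needed. Disjointness of the supports preserves the Lipschitz constant.

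Later tents are supported in $\{|t|>\Lambda R\}$ and do not change (20) at time $k$. The sum over all times is locally finite, $1$-Lipschitz and zero at the origin. ∎
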